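# Singularity Splitting Deep Ritz Method for Measure Sources and Variable Coefficients: Sharp Range and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Jin and Zhou proved an $H^1$ error bound for their singularity splitting deep Ritz method when the modified source is bounded, which essentially forces the diffusion coefficient to be constant near the sources. We remove this restriction by combining a higher order splitting with sampling graded towards the sources. The source may be any finite measure of dimension at least $\alpha$ in $\mathbb R^d$, and the coefficient any positive function in $W^{k,\infty}$. The method converges in $H^1$ whenever $d-\alpha<2k+2$, and outside this range no method based on finitely many point values can guarantee a finite $H^1$ error. For point and line sources, accuracy $\epsilon$ is reached with three hidden layers, $O(\epsilon^{-d/k})$ parameters and $O(\epsilon^{-2-d/k}\ln\epsilon^{-1})$ samples. Up to logarithms, the network size is optimal, and the sample size is minimax optimal when the coefficient values carry noise. Neither the singularities nor the boundary penalty cost anything in the rate.

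## 1 Introduction

The deep Ritz method (DRM) [8] minimizes a Monte Carlo approximation of the energy over a class of neural networks (NNs). Point and line sources produce solutions of infinite energy, so the method does not apply to them directly. The singularity splitting DRM (SSDRM) of Hu, Jin and Zhou [13] subtracts an explicit singular function and trains the network on the remainder. We determine when this strategy can succeed, and at what cost.

### 1.1 Mathematical formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and consider
$$\mathcal Lu:=-\nabla\cdot(\kappa\nabla u)=S+g\ \text{ in }\Omega,\qquad u=h\ \text{ on }\partial\Omega. \tag{1.1}$$
We fix an integer $k\ge1$ and a real number $\alpha\in[0,d-2]$, put $\nu=d-\alpha$, and assume the following.

**(A1)** $\kappa\in W^{k,\infty}(\Omega)$, $\inf\kappa>0$, $g\in W^{k-1,\infty}(\Omega)$ and $h\in H^{3k/2}(\partial\Omega)\cap L^\infty(\partial\Omega)$.

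**(A2)** $S$ is a signed measure with compact support $\Gamma\subset\Omega$, and $|S|(B(x,r))\le C_Sr^\alpha$ for all $x$ and $r>0$.

The growth condition holds with $\alpha=0$ for every finite measure, and with $\alpha=1$ for line segments with bounded densities.

We use the standard $L^p$ theory [10, Theorems 9.11, 9.15 and 9.19]. For $1<p<\infty$ and $1\le m\le k$, the problem $\mathcal Lw=F$, $w|_{\partial\Omega}=0$ has a solution with
$$\|w\|_{W^{m+1,p}(\Omega)}\le C\|F\|_{W^{m-1,p}(\Omega)}, \tag{1.2}$$
and the corresponding interior estimates hold. By duality, solutions are unique in $\bigcup_{q>1}W^{1,q}(\Omega)$. The solution $u^*$ of (1.1) is understood in this class and is constructed in Section 3.

Let $\rho$ be the tanh or logistic function. As in [13], $\mathcal N_\rho(L,N_\theta,R)$ denotes the NNs of depth $L$ with at most $N_\theta$ nonzero parameters, each bounded by $R\ge1$. The main theorem of [13], Theorem 5.2, assumes that $\kappa\in C^2(\overline\Omega)$ and that the regular part has source $F\in L^\infty(\Omega)$ and boundary value in $H^{3/2}\cap L^\infty$. With penalty parameter $\sigma$, it gives
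$$\mathbb E\|\widehat u-u^*\|_{H^1(\Omega)}^2\le C(\sigma\epsilon^2+\sigma^{-2}), \tag{1.3}$$
using depth $C\ln(d+1)$, $O(\epsilon^{-d/(1-\mu)})$ parameters and $O(\epsilon^{-Cd\ln(d+1)/(1-\mu)})$ samples, for any $\mu\in(0,1)$.

This result has two limitations. If $\nabla\kappa\ne0$ at a point source $x_0$, then $F$ grows like $|x-x_0|^{1-d}$ and the theorem does not apply. In that case even the well-posedness of the Ritz problem is obtained in [13] only for $d\le3$. Moreover, because of the factor $\sigma$, an overall accuracy $\epsilon$ costs $\epsilon^{-3d/(2-2\mu)}$ parameters.

The estimate (1.3) builds on Jiao et al. [14], and sharper results are known for regular problems. Lu et al. [15] obtained the squared $H^1$ rate $N^{-2k/(2k+d)}\ln N$ for the DRM with $N$ samples and $H^{k+1}$ solutions. They treat a Schrödinger equation on a cube, with bounded data and with networks that have bounded gradients and satisfy the boundary condition exactly. They also obtain a faster rate for Fourier ansatz functions and a modified loss, the leading part of the operator being known. Müller and Zeinhofer [17] analyzed the boundary penalty with exact integration and discussed the loss of rate it causes in the error bounds. Higher order parametrices have been used for learning Green's functions [5], and importance sampling has been used in the DRM [20]. We are not aware of a generalization bound for a Ritz method under (A1)–(A2).

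### 1.2 Contributions and organization

The range of convergence is
$$\nu<2k+2. \tag{1.4}$$
Under (1.4), call $s$ *admissible* if
$$0<s\le k\quad\text{and}\quad \alpha s/d<k+1-\nu/2, \tag{1.5}$$
and let $s_*$ be the supremum of the admissible values. The value $s=k$ is admissible for $\alpha=0$ and for $\alpha=d-2$. It is also admissible for $\alpha=1$, because then $2k\ge d-2>d(d-3)/(d-1)$. Our results are as follows.

1. Under (1.4), Theorem 4.1 replaces the right side of (1.3) by $C(\epsilon^2+\sigma\epsilon^3+\sigma^{-2})$, with depth $4$ and $O(\epsilon^{-d/s})$ parameters. The setting of (1.3) is a special case.
2. If $h\in C^2$ and the networks obey a weighted gradient bound, then $O(\epsilon^{-2-d/s}\ln\epsilon^{-1})$ samples suffice. For point and line sources this is the exponent of [15] for regular problems without a penalty.
3. Theorem 2.1 shows that the range (1.4) and the size exponent $d/s_*$ are sharp. It also shows that uniform sampling cannot in general give our rate, and that the rate for $s=k$ is minimax optimal under noise, up to a logarithm.

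Section 2 contains the lower bounds, Section 3 the method, and Section 4 the error analysis.

Constants $c,C$ may depend on $\Omega$, the fixed exponents, the bounds in (A1)–(A2) and $\operatorname{dist}(\Gamma,\partial\Omega)$, and on $\|h\|_{C^2}$ where this is assumed finite. They do not depend on $\epsilon$, $\sigma$ or $N$, nor otherwise on the number or separation of the sources. We write $\|\cdot\|_{\partial\Omega}$ for the $L^2(\partial\Omega)$ norm and $\Phi$ for the fundamental solution of $-\Delta$.

## 2 Challenges for sampling based solvers

We first record a covering bound. After deleting unused neurons, a network in $\mathcal N_\rho(L,N_\theta,R)$ has hidden widths at most $N_\theta$, so there are at most $(C_LN_\theta^2)^{N_\theta}$ sparsity patterns. Since $\rho,\rho',\rho''$ are bounded, the map $\theta\mapsto v_\theta\in C^1(\overline\Omega)$ is bounded and Lipschitz with constant $C_L(N_\theta R)^{c_L}$, where $c_L$ depends only on $L$. Hence, for $\delta\le1$, every subset of the class contains a $\delta$-net in $C^1(\overline\Omega)$ with
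$$\ln(\text{cardinality})\le C_LN_\theta\ln(2N_\theta R/\delta). \tag{2.1}$$

In this section $S$ is a nonzero positive measure with $\Gamma\subset\{x_d=0\}$ and $S(B(y,r))\asymp r^\alpha$ for $y\in\Gamma$, $r\le1$. Points, segments and self-similar Cantor measures are examples. Put $u_1=\Phi*S$, $g=0$ and $h=u_1|_{\partial\Omega}$. Let
$$\mathcal K=\{\kappa\in C^k(\overline\Omega):\ |D^a(\kappa-1)|\le\tfrac12\text{ in }\Omega\text{ and }D^a(\kappa-1)=0\text{ on }\Gamma,\ \ |a|\le k\},$$
and let $u_\kappa$ solve (1.1). A *solver* knows $S$, $g$, $h$ and $\mathcal K$. It queries $\kappa$ and its derivatives up to order $k$ at finitely many points, possibly randomly and adaptively, and returns a function $\widehat u$.

**Theorem 2.1.** *(i) If $\nu\ge2k+2$, then for every solver there is $\kappa\in\mathcal K$ such that $\widehat u-u_\kappa\notin H^1(\Omega)$ with probability at least $1/3$.*

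*If $\nu<2k+2$, the following hold.*

*(ii) Let $\epsilon$ be small. If $\mathcal N_\rho(L,N_\theta,R)$ approximates every $u_\kappa-u_1$, $\kappa\in\mathcal K$, within $\epsilon$ in $H^1(\Omega)$, then $N_\theta\ln(2N_\theta R/\epsilon)\ge c(L)\,\epsilon^{-d/s_*}$.*

*(iii) A solver that queries $N$ independent uniform points satisfies*
$$\sup_{\kappa\in\mathcal K}\mathbb E\|\widehat u-u_\kappa\|_{H^1(\Omega)}^2\ge cN^{-(2k+2-\nu)/d}.$$

*(iv) Fix a small $r_0>0$. Suppose that a query at distance at least $r_0$ from $\Gamma$ returns only an independent $\{0,2\}$-valued variable with mean $\kappa(x)$. Then every solver with $N$ queries satisfies*
$$\sup_{\kappa\in\mathcal K}\mathbb E\|\widehat u-u_\kappa\|_{H^1(\Omega)}^2\ge cN^{-2k/(2k+d)}.$$

*Proof.* We have $-\partial_du_1(x)=c_d\int x_d|x-y|^{-d}\,dS(y)$ with $c_d>0$. For small $r$ we use two families of disjoint balls $B_i=B(x^i,r)$, $1\le i\le J$, on which $cG\le-\partial_du_1\le|\nabla u_1|\le CG$.

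- The *far* family fills a fixed closed ball in $\Omega\cap\{x_d>r_0\}$. Here $J\asymp r^{-d}$ and $G=1$.
- The *near* family has $x^i=y^i+4re_d$, where $\{y^i\}$ is a maximal $2r$-separated subset of $\Gamma$. Here $J\asymp r^{-\alpha}$ and $G=r^{1-\nu}$. The lower bound comes from integrating over $B(y^i,r)$, and the upper bound from summing (A2) over dyadic shells.

Put $A_r=r^{k+d/2}GJ^{1/2}$. It is of order $r^k$ for the far family and $r^{k+1-\nu/2}$ for the near family.

Fix a nonzero $0\le b\in C_c^\infty(B(0,\frac12))$ with $|D^ab|\le\frac12$ for $|a|\le k$. Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi(z)=-z_d$ on $B(0,\frac12)$. Set $b_i=r^kb((\cdot-x^i)/r)$ and $\psi_i=r\psi((\cdot-x^i)/r)$. If $\kappa,\kappa'\in\mathcal K$ and $\kappa-\kappa'=tb_i$ on $B_i$, then testing both equations with $\psi_i$ gives
$$\int\kappa\nabla(u_\kappa-u_{\kappa'})\cdot\nabla\psi_i=t\int b_i\,\partial_du_{\kappa'}.$$
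By the Cauchy–Schwarz inequality,
$$\|\nabla(u_\kappa-u_{\kappa'})\|_{L^2(B_i)}\ge|t|r^k\big(cGr^{d/2}-C\|\nabla(u_{\kappa'}-u_1)\|_{L^2(B_i)}\big). \tag{2.2}$$

For (i), run the solver on $\kappa\equiv1$. If $j_0$ is large, then with probability at least $2/3$ it makes no query in $\{0<x_d\le5\cdot2^{-j_0}\}$. Let $b_i^{(j)}$ be the near bumps for $r=2^{-j}$, and put
$$\kappa=1+\sum_{j\ge j_0}j^{-1/2}\sum_ib_i^{(j)}.$$
The supports are disjoint and $j^{-1/2}\to0$, so $\kappa\in\mathcal K$. By (2.2) with $\kappa'=1$,
$$\|\nabla(u_\kappa-u_1)\|_{L^2(\Omega)}^2\ge c\sum_{j\ge j_0}j^{-1}2^{-j(2k+2-\nu)}=\infty.$$
On the above event the solver returns the same function for both coefficients, and at least one of the two errors is not in $H^1(\Omega)$. This proves (i).

For $\xi\in\{0,1\}^J$, let $u^\xi$ be the solution with coefficient $\kappa_\xi=1+\sum_i\xi_ib_i$. The energy estimate gives
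$$\|\nabla(u^\xi-u_1)\|_{L^2}\le2\|(\kappa_\xi-1)\nabla u_1\|_{L^2}\le CA_r.$$
If $\xi$ and $\xi'$ differ in at least $J/8$ places, then (2.2) and the triangle inequality in $\ell^2$ give, for small $r$,
$$\|u^\xi-u^{\xi'}\|_{H^1}\ge(c-Cr^k)A_r\ge c'A_r. \tag{2.3}$$
For $J\ge8$, the Varshamov–Gilbert lemma [19, Lemma 2.9] provides $2^{J/8}$ vectors that pairwise differ in at least $J/8$ places.

For (ii), use the far family if $s_*=k$ and the near family otherwise. Choose $r$ with $4\epsilon\le c'A_r\le C\epsilon$. Then $J\asymp\epsilon^{-d/s_*}$, and the class contains $2^{J/8}$ functions that are $2\epsilon$-separated in $H^1$. Now apply (2.1).

For (iii), use the near family with $r=c_0N^{-1/d}$ and $c_0$ small. With probability at least $1/2$, at least half of the balls contain no sample. Draw $\xi$ uniformly, and obtain $\xi'$ by flipping the entries of the empty balls. Given the sample points, $\xi'$ is also uniform and yields the same data. By (2.3), the average squared error is at least $cA_r^2$.

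For (iv), use the far family with $r=c_0N^{-1/(2k+d)}$. By the chain rule, the Kullback–Leibler divergence between the observations for any two $\xi$ is at most $CNr^{2k}\le Cc_0^{2k+d}J$. For small $c_0$, [19, Theorem 2.5] and (2.3) give the lower bound $cA_r^2$. ∎

## 3 Singularity splitting deep Ritz method

### 3.1 Solution splitting

Pointwise estimates will be expressed through the potentials
$$U_a(x)=1+\int|x-y|^{-a}\,d|S|(y)\quad(a<d),\qquad I_bf(x)=\int_\Omega|x-z|^{b-d}|f(z)|\,dz\quad(0<b\le1),$$
considered on a fixed large ball containing $\Omega$. The usual convolution estimate for powers of $|x|$ gives
$$I_bU_a\le CU_{a'}\qquad\text{for }a-b<a'<d. \tag{3.1}$$
The next lemma uses Hedberg's argument [11].

**Lemma 3.1.** *If $\alpha<\beta<d$, $0<\vartheta\le1$ and $a\le\alpha+\vartheta(\beta-\alpha)$, then $U_a\le CU_\beta^\vartheta$. In particular, $U_a\in L^p$ if $1\le p<\infty$ and $a<\alpha+\nu/p$.*

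*Proof.* It suffices to take $a=\alpha+\vartheta(\beta-\alpha)$. Split the integral at $|x-y|=r$ and sum (A2) over dyadic shells in the outer part. This gives $U_a\le1+r^{\beta-a}U_\beta+Cr^{\alpha-a}$. Now choose $r=U_\beta^{-1/(\beta-\alpha)}$. Since $U_\beta\in L^1$, the second claim follows with $\vartheta=1/p$ and $\beta$ close to $d$. ∎

#### 3.1.1 Singularity reconstruction for measure sources

We truncate the classical expansion of the fundamental solution; see [4, 9] for recent treatments. The defect is kept in divergence form, a device also used in [21].

Let $\mathcal E_t$ be the span of the functions $|z|^tP(\ln|z|)Y_l(z/|z|)$, where $P$ is a polynomial and $Y_l$ is a spherical harmonic of any degree $l$. The Laplacian lowers $t$ by two and replaces $P$ by $(\partial+t-l)(\partial+t+l+d-2)P$. This operation is surjective on polynomials. Hence $\Delta:\mathcal E_t\to\mathcal E_{t-2}$ has a linear right inverse $\Delta^{-1}$, which we fix.

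For $y\in\Gamma$ and $0\le i\le k-1$, let $\kappa_i(z)=\sum_{|a|=i}D^a\kappa(y)z^a/a!$. Define
$$E_0=\frac{\Phi}{\kappa(y)},\qquad E_j=-\frac1{\kappa(y)}\Delta^{-1}\sum_{i=1}^j\nabla\cdot(\kappa_i\nabla E_{j-i})\in\mathcal E_{2-d+j}\quad(1\le j\le k-1).$$
Put $P_y=\sum_{j\le k-1}E_j$ and $\mathbf q_y=\sum_{i+j\le k-1}\kappa_i\nabla E_j$. For example, for $k=2$ one can take
$$P_y(z)=\frac{\Phi(z)}{\kappa(y)}\Big(1-\frac{\nabla\kappa(y)\cdot z}{2\kappa(y)}\Big).$$
The singular part, its approximate flux and the defect are
$$u_S(x)=\int P_y(x-y)\,dS(y),\qquad \mathbf q(x)=\int\mathbf q_y(x-y)\,dS(y),\qquad \mathbf f=\kappa\nabla u_S-\mathbf q.$$
The integrals are finite sums for point sources and one-dimensional integrals for line sources. We assume that they are evaluated exactly. Both $u_S$ and $\mathbf q$ are smooth off $\Gamma$, and $u_S\in W^{1,p}(\Omega)$ for $p<d/(d-1)$.

**Proposition 3.1.** *We have $\mathcal Lu_S=S-\nabla\cdot\mathbf f$. For every $\delta\in(0,1)$,*
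$$|D^m\mathbf f|\le C_\delta U_{d-1-k+m+\delta},\qquad0\le m\le k. \tag{3.2}$$

*Proof.* For $1\le l\le k-1$, the field $\sum_{i+j=l}\kappa_i\nabla E_j$ is divergence free off the origin by construction. It is $o(|z|^{1-d})$, so it is divergence free as a distribution. The term with $l=0$ is $\nabla\Phi$. Hence $-\nabla\cdot\mathbf q=S$, which is the first claim.

With $z=x-y$, the kernel of $\mathbf f$ is
$$\sum_{j=0}^{k-1}\Big(\kappa(x)-\sum_{i\le k-1-j}\kappa_i(z)\Big)\nabla E_j(z).$$
Derivatives of order $m\le k$ of the bracket are $O(|z|^{k-j-m})$, and those of $\nabla E_j$ are $O(|z|^{1-d+j-m-\delta})$. These bounds are uniform in $y$, since $E_j$ ranges over a bounded subset of a fixed finite-dimensional space. So the $m$th derivatives of the kernel are $O(|z|^{1-d+k-m-\delta})$. They are integrable for $m\le k$ and $o(|z|^{1-d})$ for $m<k$, so they are weak derivatives. Integration in $y$ gives (3.2). ∎

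#### 3.1.2 Well-posedness and regularity of the modified problem

The regular part $v^*=u^*-u_S$ solves
$$-\nabla\cdot(\kappa\nabla v^*+\mathbf f)=g\ \text{ in }\Omega,\qquad v^*=\tilde h:=h-u_S\ \text{ on }\partial\Omega. \tag{3.3}$$
Since $\nabla\cdot\mathbf f\in L^p$ for some $p>1$, (1.2) gives the existence of $v^*$, and hence of $u^*$.

From now on assume (1.4). Fix $\beta$ with
$$\max\{\alpha,\ d-(2k+2-\nu)\}<\beta<d,\qquad\text{and put }\omega=U_\beta.$$
For integer $\alpha$, the choice $\beta=d-\frac12$ always works. Since $d-1-k<(\alpha+\beta)/2$, Lemma 3.1 gives, for small $\delta>0$,
$$|\mathbf f|\le CU_{d-1-k+3\delta}\le C\omega^{1/2}. \tag{3.4}$$
Thus $\mathbf f\in L^2$, and $\|v^*\|_{H^1}\le C$ by the Lax–Milgram theorem and uniqueness.

Let $v_D\in H^{(3k+1)/2}(\Omega)$ be the harmonic extension of $\tilde h$. Take $\chi\in C_c^\infty(\Omega)$ equal to one where $\operatorname{dist}(x,\partial\Omega)\ge\frac12\operatorname{dist}(\Gamma,\partial\Omega)$, and take $\chi=0$ if $S=0$. Write
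$$v^*=w+w_b+v_D,\qquad w=\chi(v^*-v_D),\qquad w_b=(1-\chi)(v^*-v_D).$$
Let $\tilde n$ be a smooth extension of the outer normal that vanishes near $\operatorname{supp}\chi$. Put
$$\Lambda=(\kappa\nabla v^*+\mathbf f)\cdot\tilde n,\qquad\lambda=\Lambda|_{\partial\Omega},\qquad\tau(t)=1-\frac{k+1-t}{\nu}.$$

**Proposition 3.2.** *(a) $\|w\|_{W^{m+1,p}}\le C$ if $1\le m\le k$, $1<p<\infty$ and $1/p>\tau(m)$.*

*(b) $|\Delta w|\le C_\delta U_{d-k+\delta}$ for every $\delta\in(0,1)$.*

*(c) $\|w_b\|_{H^{k+1}}+\|\Lambda\|_{H^k}\le C$. If $h\in C^2(\partial\Omega)$, then also $\|v_D\|_{W^{1,\infty}}+\|w_b\|_{W^{1,\infty}}+\|\Lambda\|_{L^\infty}\le C$.*

*Proof.* Away from $\Gamma$ we have $g+\nabla\cdot\mathbf f\in W^{k-1,\infty}$. Interior estimates with $p>d$ therefore bound $v^*-v_D$ in $C^k$ near $\operatorname{supp}\nabla\chi$. It follows that $\mathcal Lw-\chi\nabla\cdot\mathbf f\in W^{k-1,\infty}$. By (3.2) and Lemma 3.1, $\mathbf f\in W^{m,p}$ for $1/p>\tau(m)$. Now (1.2) gives (a).

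For (b), put $U=U_{d-k+\delta}$. The equation for $w$ gives $|\Delta w|\le C(U+|\nabla w|)$. Since $w$ has compact support, $|\nabla w|\le CI_1\Delta w$. Thus $|\Delta w|\le CU+CI_1\Delta w$. Iterating, and using $I_1U\le CU$, we obtain
$$|\Delta w|\le CU+CI_1^{d+1}\Delta w.$$
The operator $I_1$ maps $L^p$ to $L^q$ when $1/p-1/q=1/(d+1)$. So the last term is at most $C\|\Delta w\|_{L^1}\le C\le CU$.

For (c), note that
$$\mathcal Lw_b-(1-\chi)\nabla\kappa\cdot\nabla v_D\in W^{k-1,\infty}.$$
Hence $\mathcal Lw_b\in H^{k-1}$ and $w_b\in H^{k+1}$. If $h\in C^2$, then $v_D$, and hence $w_b$, lies in $W^{2,p}$ for all finite $p$. The claims on $\Lambda$ follow because $v^*=w_b+v_D$ on $\operatorname{supp}\tilde n$. ∎

### 3.2 Deep Ritz method with graded sampling

Let $Z=\int_\Omega\omega$. Draw $X_1,\dots,X_N$ with density $\omega/Z$ on $\Omega$, and $Y_1,\dots,Y_N$ uniformly on $\partial\Omega$, all independently. The density is a mixture of two laws. One is uniform. The other draws $y$ from the normalized $|S|$, adds an offset with density proportional to $|z|^{-\beta}$ on $\{|z|<\operatorname{diam}\Omega\}$, and rejects points outside $\Omega$.

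For $\sigma\ge1$, the empirical loss is
$$\widehat L_\sigma(v)=\frac1N\sum_{i=1}^N\ell(v,X_i)+\frac{\sigma|\partial\Omega|}{2N}\sum_{i=1}^N(v-\tilde h)^2(Y_i),\qquad \ell(v,\cdot)=\frac Z\omega\Big(\frac\kappa2|\nabla v|^2+\mathbf f\cdot\nabla v-gv\Big). \tag{3.5}$$
Given a class $\mathcal A$ of networks and a tolerance $\epsilon$, let $\widehat v\in\mathcal A$ be any measurable choice with
$$\widehat L_\sigma(\widehat v)\le\inf_{\mathcal A}\widehat L_\sigma+\epsilon^2,\qquad\text{and set }\widehat u=u_S+\widehat v. \tag{3.6}$$

## 4 Error analysis

Throughout this section, $s$ is admissible, $0<\epsilon\le\frac12$ and $\sigma\ge1$.

### 4.1 Approximation error for the penalty method

As in Babuška's analysis of the penalty method [2], we compare boundary values with $\tilde h-\lambda/\sigma$. Define
$$\mathcal D_\sigma(v)=\|v-v^*\|_{H^1(\Omega)}^2+\sigma\|v-\tilde h+\lambda/\sigma\|_{\partial\Omega}^2.$$
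We first make $\mathcal D_\sigma$ small with a spline, and then emulate the spline by a network.

Let $\varphi$ be the tensor product cardinal B-spline of degree $2k$. Let $\tilde\varphi$ be a bounded, compactly supported function dual to its integer translates. Put $\varphi_{jl}=\varphi(2^j\cdot-l)$ and
$$\Pi_jv=\sum_{l\in\mathbb Z^d}2^{jd}\Big(\int v(x)\tilde\varphi(2^jx-l)\,dx\Big)\varphi_{jl}.$$
These standard quasi-interpolants [7] have nested ranges and reproduce polynomials of degree $2k$. Let $Q$ be a dyadic cube of side $\eta=2^{-j}$, and let $Q^*$ be a sufficiently large fixed dilate. For $1\le p\le\infty$ and $1\le m\le2k+1$,
$$\begin{aligned}\|\Pi_jv\|_{L^p(Q)}+\eta\|\nabla\Pi_jv\|_{L^p(Q)}&\le C\|v\|_{L^p(Q^*)},\\ \|v-\Pi_jv\|_{L^p(Q)}+\eta\|\nabla(v-\Pi_jv)\|_{L^p(Q)}&\le C\eta^m|v|_{W^{m,p}(Q^*)}.\end{aligned} \tag{4.1}$$
We extend $w$ by zero, and other functions on $\Omega$ by Stein's operator followed by a fixed cutoff. Interpolation and the trace inequality $\|e\|_{\partial\Omega}^2\le C\|e\|_{L^2}\|e\|_{H^1}$ give, for real $1\le t\le2k+1$,
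$$\|v-\Pi_jv\|_{H^1(\Omega)}+\eta^{-1/2}\|v-\Pi_jv\|_{\partial\Omega}\le C\eta^{t-1}\|v\|_{H^t(\Omega)}. \tag{4.2}$$

The function $w$ need not lie in $H^2$, so we approximate it adaptively. The selection of coefficients is classical [3, 7] and was used for networks in [18]. The additional point here is that it preserves a pointwise bound.

**Lemma 4.1.** *There is a linear combination $w_\epsilon$ of at most $C\epsilon^{-d/s}$ functions $\varphi_{jl}$, with $2^j\le C\epsilon^{-C}$ and coefficients $O(2^{jd/2})$, such that*
$$\|w-w_\epsilon\|_{H^1}\le C\epsilon,\qquad w_\epsilon|_{\partial\Omega}=0,\qquad|w_\epsilon|+|\nabla w_\epsilon|\le C\omega^{1/2}.$$

*Proof.* We may assume that $\epsilon$ is small. For $j\ge1$ write $(\Pi_j-\Pi_{j-1})w=\sum_lc_{jl}\varphi_{jl}$. Then
$$c_{jl}=2^{jd}\int w(x)\psi_l(2^jx-l)\,dx,$$
where $\psi_l$ belongs to a finite set of bounded, compactly supported functions orthogonal to polynomials of degree $2k$. In particular $|c_{jl}|\le C2^{jd/2}$. Put $a_{jl}=2^j|c_{jl}|$ and $\|a_j\|_p=(2^{-jd}\sum_la_{jl}^p)^{1/p}$. At most $C2^{jd}$ entries of $a_j$ are nonzero.

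*Step 1: a pointwise bound.* The vanishing moments imply $|\Phi*\psi_l(z)|\le C(1+|z|)^{-d}$. Insert $w=-\Phi*\Delta w$ and rescale; for $d=2$ the constant produced by scaling drops out because $\int\psi_l=0$. For $x\in\operatorname{supp}\varphi_{jl}$ and small $\delta>0$ we get
$$a_{jl}\le C2^{j(d-1)}\int\frac{|\Delta w(z)|\,dz}{(1+2^j|z-x|)^d}\le C2^{-j\delta}I_{1-\delta}\Delta w(x)\le C2^{-j\delta}U_{d-1-k+3\delta}(x). \tag{4.3}$$
The last step uses Proposition 3.2(b) and (3.1). By (3.4), the sum of $\Pi_0w$ and *any* subfamily of the terms $c_{jl}\varphi_{jl}$ satisfies the asserted pointwise bound.

*Step 2: summability.* For integers $0\le m\le k$, and $1<p<\infty$ with $1/p>\tau(m)$, we have
$$\|a_j\|_p\le C2^{-jm}. \tag{4.4}$$
For $m=0$ this follows from (4.3) and Lemma 3.1. For $m\ge1$ it follows from the Bramble–Hilbert lemma and Proposition 3.2(a).

The second inequality in (1.5) is equivalent to $\tau(s)<\frac12+\frac sd$. Since $\tau(s)<1$, we can choose $p\in(1,2]$ with $\tau(s)<\frac1p<\frac12+\frac sd$. We claim that
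$$\|a_j\|_p\le C2^{-js}.$$
Let $m$ be the integer with $m<s\le m+1$. If $\tau(m)\ge0$, interpolate (4.4) between $m$ and $m+1$ by Hölder's inequality, using that $\tau$ is affine. If $\tau(m)<0$, then $\tau(m+1)<1/\nu\le\frac12$, so (4.4) holds with $m+1$ and exponent $2$. In both cases the claim follows from $\|a_j\|_p\le C\|a_j\|_{\tilde p}$ for $\tilde p\ge p$.

*Step 3: selection.* Put $\vartheta=\frac1p-\frac12\in[0,\frac12)$ and $\gamma=s-d\vartheta>0$. Let $J$ be minimal with $2^{-Js}\le\epsilon$. Define $w_\epsilon$ as $\Pi_Jw$ plus, at each level $j>J$, the $n_j=\lfloor2^{Jd-\gamma(j-J)}\rfloor$ terms with the largest coefficients. This uses $O(2^{Jd})$ terms, all of level at most $J(1+d/\gamma)$.

By Stechkin's inequality, the discarded terms of level $j$ have $H^1$ norm at most
$$C2^{jd\vartheta}(n_j+1)^{-\vartheta}\|a_j\|_p\le C2^{-Js}2^{-\gamma(1-\vartheta)(j-J)}.$$
Summing over $j>J$ gives the error bound. Finally, $w_\epsilon$ is supported within distance $C2^{-J}$ of $\operatorname{supp}\chi$, so it vanishes on $\partial\Omega$. ∎

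Near the boundary we use the weighted spline idea of Höllig, Reif and Wipper [12].

**Lemma 4.2.** *Let $\eta=2^{-j}\asymp\epsilon^{1/k}$ and $\Pi=\Pi_j$. Let $\phi\in C_c^\infty(\mathbb R^d)$ be positive in $\Omega$ and equal to the signed distance near $\partial\Omega$, and put $W=w_b/\phi$. Then $w_{b,\epsilon}=(\Pi\phi)(\Pi W)$ satisfies*
$$\|w_b-w_{b,\epsilon}\|_{H^1(\Omega)}\le C\epsilon,\qquad\|w_{b,\epsilon}\|_{\partial\Omega}\le C\epsilon^2.$$
*If $h\in C^2(\partial\Omega)$, then $\|w_{b,\epsilon}\|_{W^{1,\infty}(\Omega)}\le C$.*

*Proof.* In normal coordinates, $W(x',t)=\int_0^1(\partial_tw_b)(x',\theta t)\,d\theta$. Minkowski's inequality gives $\|W\|_{H^k}\le C\|w_b\|_{H^{k+1}}$. The Leibniz rule then gives $\|\phi D^{k+1}W\|_{L^2(\Omega)}\le C$.

Let $Q$ meet $\Omega$. If $\operatorname{dist}(Q^*,\partial\Omega)\ge\eta$, then $\eta+\max_{Q^*}\phi\le C\min_{Q^*}\phi$, and (4.1) with $m=k+1$ yields
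$$\|\phi(W-\Pi W)\|_{H^1(Q)}\le C\eta^k\|\phi D^{k+1}W\|_{L^2(Q^*)}.$$
Otherwise $|\phi|\le C\eta$ on $Q$, and (4.1) with $m=k$ bounds the same quantity by $C\eta^k|W|_{H^k(Q^*)}$. Summing squares gives $\|w_b-\phi\Pi W\|_{H^1(\Omega)}\le C\epsilon$.

Next, $\|\phi-\Pi\phi\|_{W^{1,\infty}}\le C\eta^{2k}$ and $\|\Pi W\|_{H^1}\le C$. Hence $\|\phi\Pi W-w_{b,\epsilon}\|_{H^1}\le C\epsilon^2$. Since $\phi$ vanishes on $\partial\Omega$, both estimates follow.

If $h\in C^2$, then $W$ and $\phi\nabla W$ are bounded in $\Omega$. Treating the two types of cubes with $p=\infty$ gives $|\Pi W|\le C$ and $|\nabla\Pi W|\le C/(\phi+\eta)$ in $\Omega$. Also $|\Pi\phi|\le C(\phi+\eta)$ and $|\nabla\Pi\phi|\le C$. This proves the last claim. ∎

**Proposition 4.1.** *There are constants $C_0,c_1$ and a network $v_0\in\mathcal N_\rho(4,C_0\epsilon^{-d/s},C_0\epsilon^{-c_1})$ with*
$$\mathcal D_\sigma(v_0)\le C(\epsilon^2+\sigma\epsilon^3+\sigma^{-2}). \tag{4.5}$$
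*If $h\in C^2(\partial\Omega)$, then $|v_0|+|\nabla v_0|\le C\omega^{1/2}$ on $\overline\Omega$. If $S=0$ and $k=s=1$, then $c_1$ is at most an absolute constant times $d$.*

*Proof. Step 1: a spline.* Let $\Pi'$ be the quasi-interpolant with dyadic mesh size $\eta'\asymp\max\{\eta,\sigma^{-1}\}$, and set
$$v_\epsilon=w_\epsilon+w_{b,\epsilon}+\Pi v_D-\sigma^{-1}\Pi'\Lambda.$$
By (4.2) with $t=(3k+1)/2$, we have $\|v_D-\Pi v_D\|_{H^1}\le C\epsilon$ and $\|v_D-\Pi v_D\|_{\partial\Omega}^2\le C\epsilon^3$. By (4.2) with $t=k$,
$$\|\Pi'\Lambda\|_{H^1}\le C,\qquad\|\Lambda-\Pi'\Lambda\|_{\partial\Omega}^2\le C(\eta')^{2k-1}\le C(\epsilon+\sigma^{-1}).$$
On $\partial\Omega$,
$$v_\epsilon-\tilde h+\lambda/\sigma=w_{b,\epsilon}+(\Pi v_D-v_D)+\sigma^{-1}(\Lambda-\Pi'\Lambda).$$
With Lemmas 4.1 and 4.2, this proves (4.5) for $v_\epsilon$. If $h\in C^2$, then (4.1) and $\sigma\eta'\ge c$ bound $\Pi v_D$ and $\sigma^{-1}\Pi'\Lambda$ in $W^{1,\infty}$. So $v_\epsilon$ also satisfies the pointwise bound.

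The spline $v_\epsilon$ is a linear combination of $n\le C\epsilon^{-d/s}$ atoms $\prod_{i=1}^db_i(2^jx_i-l_i)$. Each $b_i$ belongs to a fixed finite set of compactly supported $C^1$ piecewise polynomials, of degree at most $4k$ and with integer knots. For some $M\le C\epsilon^{-C}$, the numbers $2^j$, $|l_i|$ and $|2^jx_i-l_i|$, $x\in\Omega$, are at most $M$, and the coefficients are $O(M^{d/2})$. It remains to emulate $v_\epsilon$ within $C\epsilon^2$ in $C^1(\overline\Omega)$.

*Step 2: polynomials.* We use finite differences, as in [6, 16]. Given $D$, choose $t_0$ with $\rho^{(m)}(t_0)\ne0$ for all $m\le D$. For fixed $m\le D$, choose numbers $\gamma_i$ with $\sum_{i=0}^{2D}\gamma_ii^q=\delta_{qm}$ for $0\le q\le2D$. By Taylor's formula,
$$\frac{m!}{\rho^{(m)}(t_0)\zeta^m}\sum_{i=0}^{2D}\gamma_i\rho(t_0+i\zeta t)=t^m+O(\zeta^D)$$
in $C^1$ on bounded intervals. Every polynomial is a linear combination of powers of linear forms. Taking $\zeta^D=\delta$, we see that on a fixed cube, any fixed polynomial is within $C\delta$ in $C^1$ of a network with one hidden layer, $O(1)$ neurons and weights $O(1/\delta)$.

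*Step 3: atoms.* Each factor is a finite sum $b(t)=\sum_mp_m(t-m)\mathbf 1_{t>m}$, where the polynomials $p_m$ have degree at most $4k$ and a double zero at $0$. Replace $\mathbf 1_{t>m}$ by the logistic function of $(t-m)/\delta$, which is one neuron for either activation. Because of the double zeros and the exponential tails of the logistic function, this changes $b$ by $O(\delta)$ in $C^1(\mathbb R)$.

The result is a polynomial in $t/M$ and these neurons, with coefficients $O(M^{4k})$. The first hidden layer computes the neurons, and approximates $t/M$ with accuracy $\delta'=\delta^2M^{-4k}$. The second approximates the required monomials with accuracy $\delta'$. By the chain rule, the $C^1([-M,M])$ error is $O(\delta^{-1}M^{4k}\delta')=O(\delta)$. The third hidden layer approximates the product of the $d$ bounded factors with accuracy $\delta$.

Each atom is thus emulated within $CM\delta$ in $C^1(\overline\Omega)$, using $O(1)$ parameters bounded by $C(M/\delta)^{c(k)}$. Here $c(k)$ depends only on $k$. Place the $n$ networks in parallel and take $\delta=\epsilon^2/(nM^{1+d/2})$. This gives $v_0$.

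If $S=0$ and $k=s=1$, then $w=0$, $M\le C/\epsilon$ and $n\le C\epsilon^{-d}$, which gives the last claim. ∎

### 4.2 Generalization error analysis

We use localization, as in [1, 15]. The sampling density cancels the singularity in the variance. Completing the square on the boundary removes $\sigma$ from the statistical error.

**Lemma 4.3.** *Let $B\ge1$, and suppose that every $v\in\mathcal A\subset C^1(\overline\Omega)$ satisfies*
$$|v|+|\nabla v|\le B\omega^{1/2}\quad\text{on }\overline\Omega. \tag{4.6}$$
*Suppose that $\mathcal A$ contains an $N^{-1}$-net in $C^1(\overline\Omega)$ with at most $e^{\mathcal H}$ elements, where $\mathcal H\ge1$. Let $\lambda_B$ be the truncation of $\lambda$ to $[-B,B]$. Then for every $v_0\in\mathcal A$,*
$$\mathbb E\|\widehat v-v^*\|_{H^1}^2\le C\Big(\mathcal D_\sigma(v_0)+\sigma^{-2}+\epsilon^2+\|\lambda-\lambda_B\|_{\partial\Omega}^2+\frac{B^2\mathcal H}N\Big).$$

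*Proof.* Write $\langle\cdot\rangle$ for the integral over $\partial\Omega$, and $\langle\cdot\rangle_N$ for its Monte Carlo approximation. Put $L(v)=\mathbb E\,\ell(v,X_1)$ and $L_N(v)=N^{-1}\sum_i\ell(v,X_i)$. Green's formula for (3.3) gives
$$L(v)-L(v^*)=\tfrac12\|\kappa^{1/2}\nabla(v-v^*)\|_{L^2}^2+\langle\lambda(v-\tilde h)\rangle. \tag{4.7}$$
Let $z_v=v-\tilde h+\lambda_B/\sigma$. Up to a term independent of $v$, the penalty $\frac\sigma2(v-\tilde h)^2$ equals $\frac\sigma2z_v^2-\lambda_Bv$.

Put $e=\widehat v-v^*$ and $e_0=v_0-v^*$. Insert these identities into $\widehat L_\sigma(\widehat v)\le\widehat L_\sigma(v_0)+\epsilon^2$, and use $\sigma\langle z_{\widehat v}^2\rangle_N\ge\langle z_{\widehat v}^2\rangle_N$. We obtain
$$\begin{aligned}\tfrac12\|\kappa^{1/2}\nabla e\|_{L^2}^2+\tfrac12\langle z_{\widehat v}^2\rangle\le{}&\tfrac12\|\kappa^{1/2}\nabla e_0\|_{L^2}^2+\tfrac\sigma2\langle z_{v_0}^2\rangle_N\\&+\langle(\lambda_B-\lambda)(e-e_0)\rangle+T(\widehat v)+\epsilon^2,\end{aligned} \tag{4.8}$$
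where
$$T(v)=(L-L_N)(v)-(L-L_N)(v_0)+\big(\langle\cdot\rangle-\langle\cdot\rangle_N\big)\big[\tfrac12z_v^2-\lambda_B(v-v_0)\big].$$
By Friedrichs' inequality, the left side of (4.8) is at least $c\|e\|_{H^1}^2-C\sigma^{-2}$.

For fixed $v$, $T(v)$ is an average of $N$ independent centred variables. By (3.4) and (4.6),
$$|\ell(v,\cdot)-\ell(v',\cdot)|\le CB\omega^{-1/2}\big(|v-v'|+|\nabla(v-v')|\big)\le CB^2,\qquad v,v'\in\mathcal A. \tag{4.9}$$
When we square the first bound and integrate against $\omega/Z$, the weight cancels. The second moment is therefore at most $CB^2\|v-v'\|_{H^1}^2$. On $\partial\Omega$ the weight is bounded, so $|v|+|z_v|+|\lambda_B|\le CB$ there. By the trace theorem, the summands of $T(v)$ are bounded by $CB^2$ and have variance at most $CB^2V(v)$, where
$$V(v)=\|v-v^*\|_{H^1}^2+\|e_0\|_{H^1}^2+\sigma^{-2}.$$
The same bounds give $|T(v)-T(v')|\le CB\|v-v'\|_{C^1}$.

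By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ every $v$ in the net satisfies
$$T(v)\le CB\sqrt{V(v)(\mathcal H+t)/N}+CB^2(\mathcal H+t)/N.$$
If $v'$ is the net point nearest to $v\in\mathcal A$, then $T(v)\le T(v')+CB/N$ and $V(v')\le2V(v)+CN^{-2}$. Young's inequality and integration in $t$ now give, for each $\vartheta\in(0,1)$,
$$\mathbb E\sup_{v\in\mathcal A}\big[T(v)-\vartheta V(v)\big]\le C_\vartheta B^2\mathcal H/N.$$
Take expectations in (4.8), and use
$$\sigma\,\mathbb E\langle z_{v_0}^2\rangle_N\le2\mathcal D_\sigma(v_0)+2\|\lambda-\lambda_B\|_{\partial\Omega}^2.$$
Bound the term containing $\lambda_B-\lambda$ by the trace theorem and Young's inequality. For small $\vartheta$, all multiples of $\mathbb E\|e\|_{H^1}^2$ are absorbed on the left. ∎

We can now state the main result.

**Theorem 4.1.** *Assume (A1), (A2) and $d-\alpha<2k+2$, and let $s$ satisfy (1.5). There are constants $C_0,c_1,c_2,B_0$ with the following property. For $0<\epsilon\le\frac12$ put*
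$$\mathcal N_\epsilon=\mathcal N_\rho\big(4,\ C_0\epsilon^{-d/s},\ C_0\epsilon^{-c_1}\big),$$
*and suppose that one of the following holds:*

*(a) $\mathcal A=\mathcal N_\epsilon$ and $N\ge\epsilon^{-c_2}$;*

*(b) $h\in C^2(\partial\Omega)$, $\mathcal A$ consists of the networks in $\mathcal N_\epsilon$ that satisfy (4.6) with a fixed $B\ge B_0$, and $N\ge\epsilon^{-2-d/s}\ln\epsilon^{-1}$.*

*Then for every $\sigma\ge1$, the approximation (3.6) satisfies*
$$\mathbb E\|\widehat u-u^*\|_{H^1(\Omega)}^2\le C(\epsilon^2+\sigma\epsilon^3+\sigma^{-2}), \tag{4.10}$$
*where in case (b) $C$ also depends on $B$. In case (b), the choice $\sigma^{-1}=\epsilon\asymp(\ln N/N)^{s/(2s+d)}$ gives*
$$\mathbb E\|\widehat u-u^*\|_{H^1(\Omega)}^2\le C\Big(\frac{\ln N}N\Big)^{\frac{2s}{2s+d}}. \tag{4.11}$$
*For $\alpha\in\{0,1,d-2\}$ one may take $s=k$. If $S=0$ and $k=s=1$, then $c_1$ and $c_2$ are at most an absolute constant times $d$.*

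*Proof.* We have $\widehat u-u^*=\widehat v-v^*$. Apply Lemma 4.3 with the network $v_0$ of Proposition 4.1. By (2.1), we may take $\mathcal H=C\epsilon^{-d/s}\ln(N/\epsilon)$.

In case (b), choose $B_0$ so large that $v_0\in\mathcal A$ and $|\lambda|\le B_0$. This is possible by Propositions 4.1 and 3.2(c). Then $\lambda_B=\lambda$, and the condition on $N$ gives $\mathcal H/N\le C\epsilon^2$. This proves (4.10) and (4.11).

In case (a), the bound on $v_\theta$ preceding (2.1) shows that (4.6) holds automatically with
$$B=C\epsilon^{-c_3},\qquad c_3=\max\{d-1,\ c(d/s+c_1)\},$$
where $c$ is absolute. Since $\lambda\in H^{1/2}(\partial\Omega)\subset L^{2d/(d-1)}(\partial\Omega)$,
$$\|\lambda-\lambda_B\|_{\partial\Omega}^2\le CB^{-2/(d-1)}\le C\epsilon^2.$$
With $c_2=2c_3+d/s+3$ we also have $B^2\mathcal H/N\le C\epsilon^2$. This proves (4.10). The last claim follows from this formula for $c_2$ and Proposition 4.1. ∎

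**Remark 1.** Under the hypotheses of [13, Theorem 5.2], apply Theorem 4.1(a) to the regular part defined there. Take $S=0$, $g=F$, the modified boundary data, $\alpha=d-2$ and $k=s=1$. Then $\omega=1$, and (3.5) is exactly the loss of [13]. For that unchanged loss, accuracy $\epsilon$ therefore needs depth $4$, $O(\epsilon^{-d})$ parameters and $\epsilon^{-Cd}$ samples. The bound (1.3) requires $\epsilon^{-3d/(2-2\mu)}$ parameters and $\epsilon^{-Cd\ln(d+1)/(1-\mu)}$ samples. In case (b) the sample size drops to $\epsilon^{-d-2}\ln\epsilon^{-1}$.

**Remark 2.** At sample points with $\operatorname{dist}(X_i,\Gamma)\ge r_0$, replace $\kappa(X_i)$ by a bounded unbiased estimate, independently for each $i$. Do this both in the quadratic term of $\ell$ and in $\mathbf f=\kappa\nabla u_S-\mathbf q$. The mean of $\ell$ is unchanged, and (4.9) still holds because $\nabla u_S$ is bounded at these points. Hence Lemma 4.3 and Theorem 4.1 remain valid, with the same proofs.

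**Remark 3.** The problems of Section 2 satisfy the hypotheses of Theorem 4.1(b) uniformly when (1.4) holds, and they have $u_S=u_1$. By Theorem 2.1(i) and (ii), the range (1.4) and the size exponent $d/s_*$ cannot be improved. By part (iv) and Remark 2, the rate (4.11) with $s=k$ is minimax optimal under noise, up to the logarithm. Part (iii) shows the need for grading. For a point source in $\mathbb R^5$ and $\kappa\in C^2$, every solver with uniform samples needs $c\epsilon^{-10}$ of them, whereas $O(\epsilon^{-9/2}\ln\epsilon^{-1})$ graded samples suffice.

## 5 Conclusions

With a splitting adapted to the coefficient and an explicit sampling density, SSDRM converges in $H^1$ for variable coefficients and measure sources throughout the range $d-\alpha<2k+2$. No sampling based solver can cover a larger range. For smooth data this includes every dimension and every finite measure compactly supported in $\Omega$.

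The constants depend on $d$, and, as in [13], we do not analyze the algorithm that finds a near minimizer of the loss. Optimality of the sample size is proved for $s=k$ and noisy coefficient values. With exact values, other losses may need fewer samples.
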